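# Data assimilation for concave costs: certificates without a worst-case search and the exact Wasserstein radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies high-confidence upper bounds, or certificates, for stochastic programs whose cost is concave in an $m$-dimensional uncertainty and whose samples arrive sequentially. The standard Wasserstein certificate perturbs the $n$ samples adversarially, anew for each decision, with a budget of order $n^{-1/m}$ when $m\ge3$. We show that a single perturbation, determined by the data alone, certifies all concave costs under every distribution, once a weight of order $n^{-1/2}\log n$ is given to the worst outcome. Its size is $n^{-\min\{1/2,2/m\}}$ up to logarithms, and no rule that certifies all concave costs has a better exponent. We also determine the smallest radius at which the Wasserstein certificate is valid. Its worst-case order is $\sqrt{\log n/n}$ for $m=4$. For $m\ge5$ it is asymptotic to a constant times $n^{-2/m}$, with explicit dependence on the density and the norm.

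## I. Introduction

A decision taken while data are still arriving should come with a bound on its cost. For costs that are convex in the decision and concave in the uncertainty, Li and Martínez [1] obtain such a certificate by distributionally robust optimization (DRO) over a Wasserstein ball. This has two prices. Each decision needs its own search for the worst perturbation of the data, in $mn$ variables, and this search limits the admissible data rate. In addition, the radius of the ball shrinks only like $n^{-1/m}$. This work asks how much of either price is unavoidable.

*Literature Review.* The guarantee in [1] comes from [2] and the concentration bound of [3]. Later online methods compress the data [4] or use first-order updates [5], and still solve a worst-case problem for the cost at hand. Radii of order $n^{-1/2}$ are available when the family of costs has bounded complexity [6], [7]. Such radii depend on that family, whereas those of [1]–[4] and of this paper serve all costs at once.

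Replacing a distribution by cell barycenters bounds every concave cost. This is classical when the distribution is known [8], and [9] applies it to the empirical distribution inside a Wasserstein ball. The closest precedent we know for our first result is the dominated empirical distribution of [10], which concerns first-order dominance of one-dimensional marginals. For the multivariate convex order, duality is developed in [11], and empirical projections are studied in [12], [13].

The empirical process over Lipschitz convex functions is known to be $O(n^{-1/2})$, $O(n^{-1/2}\log n)$ and $O(n^{-2/m})$ for $m<4$, $m=4$ and $m>4$, respectively [14], [15]. The exponent $2/m$ is therefore not new, and it also governs empirical transport potentials [16]. Our results on the radius are counterparts, for the convex order, of the matching theorems of [17], [18].

The proofs borrow hierarchies of Macbeath regions from [19], barycentric spanners from [20], the ellipsoid approach to matching from [21], and localization at points of twice differentiability from the theory of affine surface area [22].

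*Statement of Contributions.* We prove three results.

1. The search over perturbations can be removed (Section IV). One perturbation serves all decisions and all concave costs. Its validity needs no assumption on the distribution, not even a moment bound.
2. We find the smallest valid Wasserstein radius (Section V). In dimension four we replace the factor $\log n$ by the sharp $\sqrt{\log n}$, for every light-tailed distribution. In higher dimensions we prove an almost sure limit, which yields an asymptotically exact data-driven radius.
3. No other rule is less conservative in order, even for a cost fixed before the data are seen (Section VI).

Section VII draws the consequences for online decisions. All proofs are in the Appendix.

## II. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^m$; in [1] it is the $1$-norm. Let $B_*$ be the unit ball of its dual, $|\cdot|$ the Euclidean norm, and $q(\xi):=|\xi|^2/2$. The symbols $C,c$ denote positive constants that depend only on $m$ and the norm, unless a subscript indicates otherwise.

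We write $\nu(g):=\int g\,d\nu$. Let $\mathcal G$ be the set of convex functions $g:\mathbb R^m\to\mathbb R$ that are $1$-Lipschitz for $\|\cdot\|$ and satisfy $g(0)=0$. It is convex, and compact under locally uniform convergence. For a signed measure $\nu$, set
$$D(\nu):=\sup_{g\in\mathcal G}\nu(g).$$
A distribution $\nu$ is below $\mu$ in the *convex order* if $\nu(g)\le\mu(g)$ for all convex $g$. The basic rate is
$$r_n:=\begin{cases}n^{-1/2},& m\le3,\\ \sqrt{\log(n+1)/n},& m=4,\\ n^{-2/m},& m\ge5.\end{cases}$$

## III. Problem Description

Consider
$$J^\star:=\inf_{x\in\mathbb R^d}\mathbb E_{\mathbb P}[f(x,\xi)],\tag{P}$$
where $f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is convex in $x$ and concave in $\xi$. The distribution $\mathbb P$ is unknown. It is supported in a known closed convex set $\mathcal Z$, which may be $\mathbb R^m$. Independent samples $\xi_1,\xi_2,\dots$ arrive one at a time, and $\hat{\mathbb P}^n$ is the empirical distribution of the first $n$.

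A *certificate rule* assigns to the data and to each concave $\varphi:\mathbb R^m\to\mathbb R$ a value $J_n(\varphi)$. The certificate of a decision is $J_n(x):=J_n(f(x,\cdot))$. Since decisions depend on the data, the bound must hold simultaneously. We call the rule *universal at level $\beta$* if
$$\mathbf P^n\big(\mathbb P(\varphi)\le J_n(\varphi)\ \text{for all concave }\varphi\big)\ge1-\beta.\tag{1}$$
Its *conservatism* at $\varphi$ is $J_n(\varphi)-\mathbb P(\varphi)$.

The Wasserstein rule of radius $\epsilon$, in the form used in [1], is
$$J_n^{\rm W}(\varphi):=\sup_{y_1,\dots,y_n}\Big\{\frac1n\sum_{k=1}^n\varphi(\xi_k-y_k)\ \Big|\ \frac1n\sum_{k=1}^n\|y_k\|\le\epsilon\Big\}.\tag{P1}$$

We ask whether one $y$ can serve every $\varphi$, how small $\epsilon$ can be, and whether a different rule can do better.

## IV. Certificate Design

Let $v_n:=\big(\log^2(n+1)+\log(1/\beta)\big)/n$ and
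$$\tilde r_n:=\begin{cases}\sqrt{v_n},& m\le3,\\ \sqrt{v_n}\,\log(n+1),& m=4,\\ v_n^{2/m},& m\ge5.\end{cases}$$

**Theorem IV.1 (One perturbation for all concave costs).** *Let $n\ge1$ and $\beta\in(0,1)$. There are a weight $0<w\le\min\{1,C\sqrt{v_n}\}$ and a map from data sets to perturbations $(y_1,\dots,y_n)$ with the following properties.*

1. *For every data set, the points $\xi_k-y_k$ lie in the convex hull of the data, and*
$$\frac1n\sum_{k=1}^n\|y_k\|\le C\,\tilde r_n\max_{k\le n}\|\xi_k\|.$$
2. *For every distribution $\mathbb P$ on $\mathcal Z$, the rule*
$$\tilde J_n(\varphi):=\frac{1-w}n\sum_{k=1}^n\varphi(\xi_k-y_k)+w\sup_{\xi\in\mathcal Z}\varphi(\xi)\tag{2}$$
*is universal at level $\beta$.*

The certificate $\tilde J_n(x)$ is convex in $x$. It is finite when $\mathcal Z$ is bounded or the cost is strongly concave in $\xi$. The only maximization left has $m$ variables, whatever the value of $n$.

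**Remark IV.1 (A confidence bound in the convex order).** Suppose that $\mathbb P$ has a mean, and choose $z$ so that $\frac{1-w}n\sum_k\delta_{\xi_k-y_k}+w\delta_z$ has the same mean. Apply (2) to $\ell-g$, where $g$ is convex and $\ell$ is a tangent of $g$ at $z$. This shows that, with probability at least $1-\beta$, that distribution is below $\mathbb P$ in the convex order. All of its atoms but one are computed from the data.

**Remark IV.2 (Wasserstein balls have no such element).** Let $m\ge2$ and let $\mu$ be uniform on the Euclidean unit ball. The Wasserstein ball of radius $\epsilon$ around $\mu$ contains, for each direction, a distribution that misses the cap of height $h\asymp\epsilon^{2/(m+3)}$ in that direction. A distribution below all of these is supported in the ball of radius $1-h$. Its distance from $\mu$ is then at least $ch^2\gg\epsilon$. Thus Theorem IV.1 needs finer information than closeness in the Wasserstein distance.

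### A. The Peeling Algorithm

A set is *$s$-simple* if it is built by unions and intersections from at most $s$ open or closed half-spaces, counted with repetition. We count $\emptyset$ and $\mathbb R^m$ as half-spaces.

Let $X$ be a cube containing the data. A *$K$-hierarchy* of depth $j_*$ is a sequence of partitions $\mathcal A_0=\{X\},\mathcal A_1,\dots,\mathcal A_{j_*}$ of $X$ such that:

- $\mathcal A_j$ has at most $K2^{jm}$ cells, each of them $K$-simple;
- each cell of $\mathcal A_j$ meets at most $K$ cells of $\mathcal A_i$, for each $i<j$.

The partitions need not be nested, and cells of different levels are regarded as distinct. A *node* of level $j\ge1$ is a nonempty set $A\cap A^-$ with $A\in\mathcal A_j$ and $A^-\in\mathcal A_{j-1}$. Write $\bar\xi:=(1,\xi)\in\mathbb R^{m+1}$.

> **Peeling Algorithm.** *Input:* the data, a hierarchy and an integer $V\ge1$. Each sample starts active and carries unit mass.
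>
> For $j=1,\dots,j_*$, and for each node $A\cap A^-$ of level $j$ containing $k\ge1$ active samples:
>
> 1. Set $T:=\lceil4\sqrt{Vk}\rceil$ and $N:=(m+2)(V+T)$.
> 2. If $k<(m+1)N$, retire all $k$ samples, give their mass to $A^-$, and go to the next node.
> 3. For $r=1,\dots,N$, consider the vectors $\bar\xi_i$ of the active samples in the node. Select among them a basis of their span with maximal volume, and retire it. Call it layer $r$, and let $S_r$ be the sum of its vectors.
> 4. Let $z$ be a centerpoint of $S_1,\dots,S_N$. Write $Tz/4=\sum_rt_rS_r$ with $t_r\in[0,1]$.
> 5. Each sample of layer $r$ gives mass $t_r$ to $A$ and $1-t_r$ to $A^-$.
>
> Samples that are never retired give their mass to their cell in $\mathcal A_{j_*}$. The mass given to the level-$0$ cell is discarded.
>
> *Output:* $\mathbb Q:=\frac1n\sum_A\pi_A\delta_{\zeta_A}$, summed over cells of positive level, where $\pi_A$ is the mass received by $A$ and $\zeta_A$ is the barycenter of that mass.

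The retired samples form a reserve. In every direction, they vary enough to absorb the sampling error of the samples that pass to the next level.

### B. Analysis of the Peeling Algorithm

Call a distribution $\mathbb P'$ *$(s,V)$-compatible* with the data if
$$n\mathbb P'(S)\ge n\hat{\mathbb P}^n(S)-\sqrt{Vn\hat{\mathbb P}^n(S)}\quad\text{for all $s$-simple }S.\tag{3}$$

**Lemma IV.1 (Domination and accuracy).** *Let $s\ge2K+j_*K(K+1)$. The output $\mathbb Q$ has mass at least $1-C_K\sqrt{V/n}$, and the following hold for every convex $g:\mathbb R^m\to\mathbb R$.*

1. *If $\mathbb P'$ is $(s,V)$-compatible and $g\ge0$ holds $\mathbb P'$-almost surely, then $\mathbb Q(g)\le\mathbb P'(g)$.*
2. *Suppose that $|g|\le\Gamma$ on $X$, and that on each cell of level $j\ge1$ the function $g$ exceeds one of its affine minorants by at most $\Gamma4^{-j}$. Then*
$$(\hat{\mathbb P}^n-\mathbb Q)(g)\le C_K\Gamma\Big(4^{-j_*}+\sum_{j=0}^{j_*-1}4^{-j}\sqrt{V2^{jm}/n}\Big).\tag{4}$$

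For a nonsmooth $g$, part 2 requires cells that are thin across the kinks of $g$.

**Lemma IV.2 (Adapted hierarchies).** *There is a constant $K$, depending only on $m$ and the norm, with the following property. For every $g\in\mathcal G$ and every depth, $[-1,1]^m$ has a $K$-hierarchy such that, on each cell of level $j\ge1$, the function $g$ exceeds one of its affine minorants by at most $4^{-j}$.*

Every hierarchy gives a valid bound for all costs, and each cost has a hierarchy that is accurate for it. A minimax argument then gives Theorem IV.1.

**Remark IV.3 (Computation).** If $\mathcal Z$ is bounded and the cost has a Lipschitz gradient in $\xi$, dyadic cubes already satisfy the hypothesis of (4). One run of the algorithm then gives the universal certificate $\mathbb Q(\varphi)+(1-\mathbb Q(\mathbb R^m))\sup_{\mathcal Z}\varphi$, with conservatism $O(\tilde r_n)$ for such costs. For fixed $m$, this takes polynomially many arithmetic operations in $n$, once for all decisions. For nonsmooth costs, accuracy relies on the minimax step, for which we claim no running time.

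## V. The Smallest Wasserstein Radius

We return to (P1), under a condition weaker than the tail assumption of [1].

**Assumption V.1 (Light tails).** There is $\sigma>0$ with $\mathbb E_{\mathbb P}[\exp(\|\xi\|/\sigma)]\le2$.

Define
$$\epsilon_n^\star:=D(\hat{\mathbb P}^n-\mathbb P),\qquad \bar\epsilon_n:=\sup_{g\in\mathcal G}\big|(\hat{\mathbb P}^n-\mathbb P)(g)\big|.$$
The next lemma is a consequence of standard duality [2], [11].

**Lemma V.1 (Critical radius).** *For $\epsilon>0$, the inequality $\mathbb P(\varphi)\le J_n^{\rm W}(\varphi)$ holds for all concave $\varphi$ if and only if $\epsilon\ge\epsilon_n^\star$.*

**Remark V.1 (One cost can need the whole radius).** Take a dense sequence in $\mathcal G$, and let $g_k$ be the maximum of its $k$th term and $\|\cdot\|-k$. The $g_k$ are still dense. Let $\chi_k:\mathbb R\to[0,1]$ be smooth bumps of height one, with disjoint supports and $|\chi_k''|\le1/k$. Then
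$$f(x,\xi):=x^2-\|\xi\|+\sum_k\chi_k(x)\big(\|\xi\|-g_k(\xi)\big)$$
is convex-concave. Its Wasserstein certificate is valid for all $x\in\mathbb R$ only if $\epsilon\ge\epsilon_n^\star$.

### A. The Order of the Radius

The critical dimension is handled by the following comparison. It says that convex functions under an arbitrary density are no richer than smooth functions under Lebesgue measure.

**Lemma V.2 (Comparison with smooth functions).** *Let $\mathbb P$ be absolutely continuous and supported in $\{\|\xi\|\le1\}$. There are functions $u_g$, $g\in\mathcal G$, with $1$-Lipschitz gradients and $|u_g(0)|+|\nabla u_g(0)|\le C$, such that*
$$\|g-h\|_{L^2(\mathbb P)}\le C\|u_g-u_h\|_{L^2(B)}\qquad(g,h\in\mathcal G).$$
*The ball $B$ and the constant $C$ do not depend on $\mathbb P$.*

**Theorem V.1 (Finite-sample radius).** *Under Assumption V.1, $\mathbb E\bar\epsilon_n\le C\sigma r_n$. Let $\tau:=\log(1/\beta)/n$. Each of $\epsilon_n^\star$ and $\bar\epsilon_n$ deviates from its mean in a given direction by more than $4\sigma(\sqrt\tau+\tau)$ with probability at most $\beta$. Hence (P1) is universal at level $\beta$ with radius*
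$$\epsilon_n(\beta):=C\sigma r_n+4\sigma(\sqrt\tau+\tau).\tag{5}$$

### B. The Exact Radius

**Theorem V.2 (Limit of the critical radius).** *For each $m\ge5$ there is $\kappa_m\in(0,\infty)$, depending only on $m$, with the following property. If $\mathbb P$ satisfies Assumption V.1 and has a density $\rho$, then almost surely*
$$\lim_{n\to\infty}n^{2/m}\epsilon_n^\star=\kappa_m\operatorname{vol}(B_*)^{1/m}\Big(\int\rho^{\frac{m-2}{m-1}}\Big)^{\frac{m-1}m}.\tag{6}$$

The norm enters only through the volume of its dual ball, and the limit is unchanged by volume-preserving affine maps of the data. Neither $\kappa_m$ nor $\rho$ has to be known in order to use (6).

**Corollary V.1 (Data-driven radius).** *In the setting of Theorem V.2, let $k:=\lfloor\sqrt n\rfloor$ and $\hat\epsilon_n:=(k/n)^{2/m}D(\hat{\mathbb P}^k-\hat{\mathbb P}^n)$. For each $\eta\in(0,1)$, almost surely for all large $n$, the radius $(1+\eta)\hat\epsilon_n$ certifies all concave costs and the radius $(1-\eta)\hat\epsilon_n$ does not.*

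For the $1$-norm, $\hat\epsilon_n$ is given by a linear program in the values and subgradients of $g$ at the samples.

## VI. Optimality of the Certificates

The next bound applies to every rule, whether or not it comes from an ambiguity set.

**Theorem VI.1 (Unavoidable conservatism).** *Let $J_n$ be universal at level $1/10$ for every distribution on $[0,1]^m$ with density between $1/2$ and $3/2$. Then there are such a distribution $\mathbb P$ and a nonrandom concave $1$-Lipschitz function $\varphi$ with*
$$\mathbf P^n\big(J_n(\varphi)\ge\mathbb P(\varphi)+cr_n\big)\ge1/4.$$
*Moreover, suppose that $m=4$ and that $\mathbb P$ satisfies Assumption V.1 and has a density bounded away from zero on some cube. Then $\epsilon_n^\star\ge c_{\mathbb P}\sqrt{\log n/n}$ with probability tending to one.*

Thus, at a fixed level $\beta\le1/10$, the rule (P1) with radius (5) has optimal order in every dimension. The rule (2) is optimal up to a factor of at most $\log^{3/2}(n+1)$.

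## VII. Data Assimilation with Guarantees

A decision is *$\epsilon_2$-optimal* for a certificate if it minimizes that certificate to within $\epsilon_2$.

**Theorem VII.1 (Anytime guarantee).** *Let $x^\star$ solve (P), and use the level $\beta_n:=\beta/(2n(n+1))$ at time $n$. Consider either of the following cases.*

1. *$\mathcal Z\subset\{\|\xi\|\le R\}$, the function $f(x^\star,\cdot)$ is $L$-Lipschitz on $\mathcal Z$, $J_n=\tilde J_n$, and $e_n:=CLR\,\tilde r_n$.*
2. *Assumption V.1 holds, $f(x^\star,\cdot)$ is $L$-Lipschitz on $\mathbb R^m$, $J_n=J_n^{\rm W}$ with radius $\epsilon_n(\beta_n)$, and $e_n:=2L\epsilon_n(\beta_n)$.*

*With probability at least $1-\beta$, we have $\mathbb E_{\mathbb P}[f(x,\xi)]\le J_n(x)$ for all $n$ and $x$, and every $\epsilon_2$-optimal decision $x_n$ satisfies*
$$J^\star\le\mathbb E_{\mathbb P}[f(x_n,\xi)]\le J_n(x_n)\le J^\star+\epsilon_2+e_n.$$

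The bounds do not involve the decision dimension $d$. For $m\ge5$, accuracy $\delta$ takes about $\delta^{-m/2}$ samples, against $\delta^{-m}$ with the radius of [1]. In case 1, recomputing $y$ only when $n$ doubles changes only the constant.

## VIII. Conclusions

For costs that are concave in the uncertainty, the worst-case search of Wasserstein DRO can be replaced by one perturbation of the data, at a logarithmic loss in accuracy. The best possible conservatism is of order $r_n$, and the Wasserstein rule attains it at a radius that we identified to first order for $m\ge5$. Our constants depend on $m$ and are not optimized. It remains open to remove the logarithms from Theorem IV.1, to compute its perturbation quickly for nonsmooth costs, and to evaluate $\kappa_m$.

## Appendix

We use the following known results.

**(T1) Relative deviations** [23, Thm. 5.1]. Suppose that a class of sets has at most $\mathsf S$ traces on any $2n$ points. With probability at least $1-\beta$, every set $S$ in the class satisfies
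$$\hat{\mathbb P}^n(S)-\mathbb P(S)\le2\sqrt{\hat{\mathbb P}^n(S)\log(4\mathsf S/\beta)/n}.$$

**(T2) Centerpoints** [24]. For any $N$ points in $\mathbb R^{m+1}$, there is a point $z$ such that every closed half-space containing $z$ contains at least $N/(m+2)$ of them.

**(T3) Entropy and chaining.** On the unit ball, $\mathcal G$ has a $t$-net in the supremum norm of cardinality at most $\exp(Ct^{-m/2})$ [14]. For a finite class $\mathcal F\ni0$, generic chaining with Bernstein's inequality [21] gives
$$\mathbb E\max_{g\in\mathcal F}|(\hat{\mathbb P}^n-\mathbb P)(g)|\le\frac C{\sqrt n}\gamma_2(\mathcal F,L^2(\mathbb P))+\frac Cn\int_0^\infty\log\mathcal N(\mathcal F,\|\cdot\|_\infty,t)\,dt,$$
where $\mathcal N$ is the covering number. By the majorizing measure theorem [21], $\gamma_2(\mathcal F,L^2(\mathbb P))\le C\,\mathbb E\max_gY_g$ for any centered Gaussian process with $\|Y_g-Y_h\|_2\ge c\|g-h\|_{L^2(\mathbb P)}$.

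**(T4) Monge–Ampère measures** [25], [26]. A convex function has a second-order expansion almost everywhere, with locally integrable Hessian. For $g\in\mathcal G$, we have $\int\det\nabla^2g\le\operatorname{vol}B_*$. For convex $u,v$ and Borel $A$, we have $\operatorname{vol}\partial(u+v)(A)\ge\operatorname{vol}\partial u(A)$. For each probability density $\rho$, there is $\psi\in\mathcal G$ whose gradient pushes $\rho$ to the uniform distribution on $B_*$. It satisfies $\det\nabla^2\psi=\rho\operatorname{vol}B_*$ almost everywhere on $\{\rho>0\}$.

**(T5) Poisson processes.** Let $Z_\mu$ be a Poisson process of finite intensity $\mu$, minus $\mu$. For $\mu\le\mu'$ and a class $\mathcal F$ of test functions, superposition and Jensen's inequality give
$$\mathbb E\sup_{\mathcal F}Z_\mu\le\mathbb E\sup_{\mathcal F}Z_{\mu'}\le\mathbb E\sup_{\mathcal F}Z_\mu+\mathbb E\sup_{\mathcal F}Z_{\mu'-\mu}.$$
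The Poincaré inequality [27] gives $\operatorname{Var}(\sup_{\mathcal F}Z_\mu)\le\mu(\sup_{g\in\mathcal F}g^2)$. Coupling a Poisson number of samples with $n$ samples gives
$$|\mathbb ED(Z_{n\mathbb P})-n\mathbb E\epsilon_n^\star|\le\sqrt n\,\mathbb E\|\xi\|.$$

**(T6) Wavelets** [28]. There is a nonzero $C^3$ function $\phi$, supported in $[0,1]^m$ and with $|\phi|\le1$, such that the functions $\phi(2^j\cdot-k)$, $j\ge0$, $k\in\mathbb Z^m$, are orthogonal to each other and to polynomials of degree at most two. A dyadically rescaled tensor power of a Daubechies wavelet has these properties.

## Proofs

### Lemma IV.1

We identify an affine function $\theta$ on $\mathbb R^m$ with the linear form that satisfies $\theta(\bar\xi)=\theta(\xi)$.

*Step 1) The algorithm is well defined.* A layer has at most $m+1$ samples, so line 3 can be completed. By (T2), for each $\theta$ at least $V+T$ layers satisfy $\theta(S_r)\ge\theta(z)$. Hence $\theta(Tz/4)\le\sum_r\theta(S_r)_+$. The right side is the support function of $\{\sum_rt_rS_r: t_r\in[0,1]\}$, so the coefficients in line 4 exist.

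*Step 2) One node.* Let $g$ and $\mathbb P'$ be as in part 1. For a cell $A$ of positive level, let $\ell_A$ be a tangent of $g$ at $\zeta_A$, or any tangent if $\pi_A=0$. For the level-$0$ cell put $\ell_X:=0$. For $\xi\in X$, let $h_j(\xi)$ be the maximum of $\ell_A(\xi)$ over the cells $A\ni\xi$ of level at most $j$. Put $h_j:=0$ outside $X$. Then $0=h_0\le\dots\le h_{j_*}$, and $h_{j_*}\le g$ holds $\mathbb P'$-almost surely.

Fix a node $e=A\cap A^-$ of level $j$, and set
$$\Delta:=(h_j-h_{j-1})\mathbf 1_e,\qquad\theta:=\ell_A-\ell_{A^-},\qquad p:=h_{j-1}-\ell_{A^-}.$$
On $e$ we have $p\ge0$ and $\Delta=(\theta-p)_+$. Therefore $\Delta\le\theta_+\le\Delta+p$ there.

Let $F$ index the samples retired at $e$, and let $G$ index those that remain active in $e$. For $i\in F$, let $t(i)$ be the mass that sample $i$ gives to $A$. We claim that
$$n\mathbb P'(\Delta)\ge\sum_{i\in G}\Delta(\xi_i)+\sum_{i\in F}\big(t(i)\theta(\xi_i)-p(\xi_i)\big).\tag{7}$$
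If line 2 applies, the right side is nonpositive and (7) holds. Assume that it does not apply.

For $t\ge0$,
$$\{\Delta>t\}=e\cap\bigcap_{i<j}\ \bigcup_{A'\in\mathcal A_i,\ A'\cap A\ne\emptyset}\big(A'\cap\{\ell_A-\ell_{A'}>t\}\big),$$
which is $s$-simple. The function $\Psi(u):=(u-\sqrt{Vu})_+$ is convex, nonnegative and zero at $0$. It is therefore nondecreasing and superadditive. Let $N_F(t)$ and $N_G(t)$ count the samples of $F$ and $G$ with $\Delta>t$. By (3),
$$n\mathbb P'(\Delta)\ge\int_0^\infty\big[\Psi(N_G(t))+\Psi(N_F(t))\big]\,dt.$$

Let $\mu:=\max_{i\in G}|\theta(\xi_i)|$, with $\mu:=0$ if $G$ is empty. We have $N_G\le k$, and $N_G(t)=0$ for $t\ge\mu$. Also $\Psi(u)\ge(u-V)_+/2$. Consequently,
$$n\mathbb P'(\Delta)\ge\sum_{i\in G}\Delta(\xi_i)-\mu\sqrt{Vk}+\frac12\sum_{i\in F'}\Delta(\xi_i),\tag{8}$$
where $F'$ is $F$ without $V$ samples having the largest values of $\Delta$.

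By maximality of volume and Cramer's rule, each $\bar\xi_i$ with $i\in G$ is a combination of the vectors of any given layer, with coefficients in $[-1,1]$. Hence the sum of $|\theta|$ over each layer is at least $\mu$.

At least $T$ layers lie inside $F'$ and satisfy $\theta(S_r)\ge\theta(z)$. Over each of them, the sum of $\theta_+=(\theta+|\theta|)/2$ is at least $(\theta(z)+\mu)/2$. Using $\theta_+\le\Delta+p$, we obtain
$$\frac12\sum_{i\in F'}\Delta(\xi_i)+\sum_{i\in F}p(\xi_i)\ge\frac T4\big(\theta(z)+\mu\big)\ge\sum_{i\in F}t(i)\theta(\xi_i)+\mu\sqrt{Vk}.$$
Together with (8), this proves (7).

*Step 3) Summation.* Add (7) over all nodes. The left sides sum to $n\mathbb P'(h_{j_*})\le n\mathbb P'(g)$. A sample retired at a node $A\cap A^-$ of level $j$ contributes to the right sides the value at $\xi_i$ of
$$h_{j-1}+t(i)\theta-p=t(i)\ell_A+(1-t(i))\ell_{A^-}.$$
A sample that is never retired contributes $h_{j_*}(\xi_i)\ge\ell_A(\xi_i)$, where $A$ is its last cell. The total is thus at least $\sum_A\pi_A\ell_A(\zeta_A)=n\mathbb Q(g)$. This proves part 1.

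*Step 4) Accuracy.* A node retires at most $\min\{k,(m+1)N\}\le C\sqrt{Vk}$ samples. Level $j$ has at most $K^22^{jm}$ nodes, so by Cauchy–Schwarz it retires at most $C_K\sqrt{Vn2^{jm}}$ samples. Cells of level $j<j_*$ receive mass only from samples retired at levels $j$ and $j+1$. Their total mass therefore obeys a bound of the same form. The case $j=0$ bounds the discarded mass.

A cell receives mass only from samples that it contains. Moving this mass to its barycenter lowers the integral of $g$ by at most $\Gamma4^{-j}$ per unit of mass. Discarding a unit lowers it by at most $\Gamma$. This gives (4). ∎

### Lemma IV.2

Let $X:=[-1,1]^m$, $F:=g+q$ and $\delta:=4^{-j}$. Define
$$M_j(\xi):=\{v: F(\xi+v)+F(\xi-v)-2F(\xi)\le\delta\}.$$
This is a symmetric convex body. It contains the ball of radius $c\delta$, lies in the unit ball, and decreases with $j$. On $\xi+M_j(\xi)$, each of $F$ and $g$ exceeds its tangents at $\xi$ by at most $\delta$. We drop the index $j$ when it is fixed.

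*Step 1) Slow variation.* We claim that
$$\tfrac14M(\xi)\subset M(\xi+v)\subset2M(\xi)\qquad\text{for }v\in\tfrac12M(\xi).\tag{9}$$
For $u\in\frac12M(\xi)$, the points $\xi+v\pm u$ lie in $\xi+M(\xi)$. The second difference of $F$ at $\xi+v$ along $u$ is then at most $2\delta$, so $u/2\in M(\xi+v)$.

For $u\in M(\xi+v)$, add the two inequalities $F(\xi\pm u/2)\le\frac12F(\xi+v\pm u)+\frac12F(\xi-v)$. The second difference at $\xi$ along $u/2$ is at most $\delta/2+\delta/2$. This proves (9).

In particular, if $\xi+\frac12M(\xi)$ meets $\xi'+\frac12M(\xi')$, then each of $M(\xi)$ and $M(\xi')$ lies in $8$ times the other.

*Step 2) A volume bound.* Let $G(\xi)$ be the $\delta$-subdifferential of $F$ at $\xi$. Its support function is $v\mapsto\inf_{t>0}(F(\xi+tv)-F(\xi)+\delta)/t$ [29, §23].

Take $v$ on the boundary of $M(\xi)$ and a tangent $\ell$ of $F$ at $\xi$. The convex function $p(t):=(F-\ell)(\xi+tv)\ge0$ has $p(0)=0$ and $p(1)+p(-1)=\delta$. We may assume that $p(1)\ge\delta/2$, and then $(p(t)+\delta)/t\ge\delta/2$ for all $t>0$. So the support function of $G(\xi)-G(\xi)$ at $v$ is at least $\delta/2$.

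It follows that $G(\xi)-G(\xi)\supset\frac\delta2M(\xi)^\circ$. The Rogers–Shephard inequality and John's theorem give
$$\operatorname{vol}G(\xi)\ge c\,\delta^m/\operatorname{vol}M(\xi).$$

If $\xi\in2X$ and $y\in G(\xi)$, then $|y|\le C$. Moreover, $\xi$ minimizes the $1$-strongly convex function $F-\langle y,\cdot\rangle$ to within $\delta$. For fixed $y$, this confines $\xi$ to a ball of radius $\sqrt{2\delta}$. By Fubini's theorem, $\int_{2X}\operatorname{vol}G(\xi)\,d\xi\le C\delta^{m/2}$. Therefore
$$\int_{2X}\frac{d\xi}{\operatorname{vol}M_j(\xi)}\le C2^{jm}.\tag{10}$$

*Step 3) The cells.* Let $\tau:=1/(18m)$. Choose a maximal set of centers $\xi\in X$ whose sets $\xi+\tau M_j(\xi)$ are disjoint. By (9), each of these sets contributes at least $(\tau/2)^m$ to (10). So there are at most $C2^{jm}$ centers. By maximality and Step 1, the sets $\xi+9\tau M_j(\xi)$ cover $X$.

For each center, an Auerbach basis gives a parallelepiped between $\xi+\frac1{2m}M_j(\xi)$ and $\xi+\frac12M_j(\xi)$. These boxes cover $X$, since $9\tau=1/(2m)$.

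Let $i\le j$. A level-$j$ box with center $\xi$ lies in $\xi+\frac12M_i(\xi)$. If a level-$i$ box with center $\xi'$ meets it, Step 1 shows that $\xi'+\tau M_i(\xi')$ lies in $\xi+CM_i(\xi)$ and has volume at least $c\operatorname{vol}M_i(\xi)$. These sets are disjoint, so there are at most $C$ such boxes.

Order the boxes of level $j$. From each, remove the earlier boxes that meet it, and intersect the result with $X$. The nonempty sets obtained form $\mathcal A_j$ and have all the required properties. ∎

### Theorem IV.1

Take $K$ from Lemma IV.2 and $s:=\lceil2K+(1+\log_2n)K(K+1)\rceil$. There are at most $C^s$ formulas with at most $s$ half-spaces, and half-spaces have at most $Cn^{m+1}$ traces on $2n$ points. By (T1), for $V:=\lceil Cnv_n\rceil$, the distribution $\mathbb P$ is $(s,V)$-compatible with probability at least $1-\beta$. The rest of the construction is deterministic.

Let $w:=C_K\sqrt{V/n}$, with $C_K\ge1$ from Lemma IV.1. If $w\ge1/2$, take instead $w=1$ and $y=0$. Otherwise $V<n$, and we let $j_*$ be the least integer with $2^{j_*\max\{m,4\}}\ge n/V$. The bracket in (4) is then at most $C\tilde r_n$.

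Rescale so that the largest absolute coordinate of the data is one. (If all data vanish, no rescaling is needed, and the construction below gives $y=0$.) Let $\mathcal Q$ be the set of finitely supported distributions $\nu$ on the convex hull of the data such that
$$(1-w)\,\nu(g)\le\mathbb P'(g)\tag{11}$$
for every compatible $\mathbb P'$ and every convex $g$ that is nonnegative $\mathbb P'$-almost surely. This set is convex and depends only on the data.

Given $g_0\in\mathcal G$, run the algorithm on the hierarchy adapted to $g_0$, and normalize the output to a distribution $\nu$. The output has mass at least $1-w$ and the right side of (11) is nonnegative, so $\nu\in\mathcal Q$. Normalization changes the integral of $g_0$ by at most $Cw$. Hence (4) gives $(\hat{\mathbb P}^n-\nu)(g_0)\le C\tilde r_n$.

The pairing is bilinear, and $\mathcal G$ is compact and convex. Sion's minimax theorem therefore yields a single $\nu\in\mathcal Q$ with $D(\hat{\mathbb P}^n-\nu)\le C\tilde r_n$.

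It remains to turn $\nu$ into a perturbation, which is a finite case of the duality in [11]. For a coupling of a uniform index $k\in\{1,\dots,n\}$ with $\zeta\sim\nu$, define $\xi_k-y_k:=\mathbb E[\zeta\mid k]$. By Jensen's inequality, the empirical distribution of these points also satisfies (11). By the minimax theorem, the least value of $\frac1n\sum_k\|y_k\|$ over couplings is
$$\max_{b_1,\dots,b_n\in B_*}\Big[\frac1n\sum_k\langle b_k,\xi_k\rangle-\max_{\text{couplings}}\mathbb E\langle b_k,\zeta\rangle\Big].$$
By linear programming duality, the inner maximum equals $\frac1n\sum_ka_k+\nu(g)$ for some numbers $a_k$, where $g:=\max_k(\langle b_k,\cdot\rangle-a_k)$. The bracket is thus at most $(\hat{\mathbb P}^n-\nu)(g)\le C\tilde r_n$. This proves part 1.

For part 2, there is nothing to prove if $\sup_{\mathcal Z}\varphi=\infty$. Otherwise, apply (11) to the perturbed data, with $\mathbb P'=\mathbb P$ and $g=\sup_{\mathcal Z}\varphi-\varphi$. ∎

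### Lemma V.1

For $g\in\mathcal G$ we have $J_n^{\rm W}(-g)\le-\hat{\mathbb P}^n(g)+\epsilon$, which gives necessity.

Conversely, (P1) has finite value and satisfies Slater's condition. Hence there is $\lambda\ge0$ such that $J_n^{\rm W}(\varphi)=\lambda\epsilon+\hat{\mathbb P}^n(\varphi_\lambda)$, where $\varphi_\lambda(\xi):=\sup_y[\varphi(\xi-y)-\lambda\|y\|]$. The function $\varphi_\lambda\ge\varphi$ is finite at $\xi_1$. It is therefore finite everywhere, concave and $\lambda$-Lipschitz. Thus
$$\mathbb P(\varphi)\le\mathbb P(\varphi_\lambda)\le\hat{\mathbb P}^n(\varphi_\lambda)+\lambda\epsilon_n^\star\le J_n^{\rm W}(\varphi).\qquad∎$$

### Lemma V.2

Let $\psi$ be the potential of $\mathbb P$ from (T4), and let $u_g:=(g+\psi+q)^*$ be the Legendre transform. Strong convexity makes $\nabla u_g$ $1$-Lipschitz. The bounds at $0$ follow from $|g+\psi|\le2\|\cdot\|$.

The map $T_g:=\nabla(g+\psi+q)$ is defined almost everywhere, and sends the support of $\mathbb P$ into a fixed ball $B$. For a Borel set $E$, let $A$ be the set of points where $g$ and $\psi$ are differentiable and $T_g\in E$. By (T4),
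$$\mathbb P(A)\le\frac{\operatorname{vol}\nabla\psi(A)}{\operatorname{vol}B_*}\le\frac{\operatorname{vol}T_g(A)}{\operatorname{vol}B_*}\le\frac{\operatorname{vol}E}{\operatorname{vol}B_*}.$$
So, for every $g$, the law of $T_g(\xi)$ has density at most $1/\operatorname{vol}B_*$.

At the pair $(\xi,T_g(\xi))$, the Fenchel–Young inequality holds for $u_h$ and is an equality for $u_g$. This gives $(g-h)(\xi)\le(u_h-u_g)(T_g(\xi))$. Hence
$$\int(g-h)_+^2\,d\mathbb P\le C\int_B(u_h-u_g)_+^2.$$
Exchange $g$ and $h$, and add the two inequalities. ∎

### Theorem V.1

*Step 1) Distributions on the unit ball.* For $m\ne4$, the entropy bound in (T3) and Dudley's inequality give, as in [15],
$$\mathbb E\bar\epsilon_n\le C\inf_{0<\delta\le1}\Big(\delta+n^{-1/2}\int_\delta^2t^{-m/4}\,dt\Big)\le Cr_n.$$

Let $m=4$. Moving $\mathbb P$ by $\eta$ in Wasserstein distance changes $\mathbb E\bar\epsilon_n$ by at most $2\eta$, so we may assume that $\mathbb P$ has a density. Let $\mathcal F\subset\mathcal G$ be an $n^{-1/2}$-net containing $0$, with $\log|\mathcal F|\le Cn$. Its entropy integral in (T3) is at most $C\sqrt n$.

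Multiply each $u_g$ of Lemma V.2 by a fixed smooth cutoff equal to one on $B$. Let $\hat u_g(k)$, $k\in\mathbb Z^4$, be the coefficients of the product in the real Fourier basis of a large torus. Its second derivatives are bounded, so
$$\sum_k(1+|k|)^4\hat u_g(k)^2\le C.$$

Put $Y_g:=\sum_k\hat u_g(k)G_k$, with independent standard Gaussians $G_k$. By Cauchy–Schwarz, the frequencies $|k|\le n^{1/4}$ contribute to $\mathbb E\max_{\mathcal F}Y_g$ at most
$$C\Big(\sum_{|k|\le n^{1/4}}(1+|k|)^{-4}\Big)^{1/2}\le C\sqrt{\log(n+1)}.$$
The remaining part of each $Y_g$ has variance at most $C/n$, so it contributes at most $C\sqrt{\log|\mathcal F|/n}\le C$. Lemma V.2 and (T3) now give $\mathbb E\bar\epsilon_n\le Cr_n$.

*Step 2) Light tails.* Let $S_0:=\{\|\xi\|\le\sigma\}$ and $S_i:=\{2^{i-1}\sigma<\|\xi\|\le2^i\sigma\}$. Condition on the number $N$ of samples in $S_i$ and apply Step 1. We have $Nr_N\le r_n\sqrt{nN}$ and $\mathbb E|N-n\mathbb P(S_i)|\le\sqrt{n\mathbb P(S_i)}$. So the shell contributes at most $C2^i\sigma r_n\sqrt{\mathbb P(S_i)}$ to $\mathbb E\bar\epsilon_n$. Since $\mathbb P(S_i)\le2\exp(-2^{i-1})$, the sum is at most $C\sigma r_n$.

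*Step 3) Concentration.* For either random variable, let $X_k$ be its $k$th Doob martingale difference, multiplied by $n/\sigma$. Then $|X_k|\le(\|\xi_k\|+\mathbb E\|\xi\|)/\sigma$, so the conditional mean of $e^{|X_k|}$ is at most $4$. For $|t|\le1$, the conditional mean of $e^{tX_k}$ is therefore at most $1+3t^2$. Chernoff's bound with $t=\pm\min\{1,\sqrt\tau\}$ gives the deviation estimate. The last assertion follows from Lemma V.1. ∎

### Theorem V.2

Put $\alpha:=1-2/m>1/2$ and $\gamma:=(m-2)/(m-1)$. Hölder's inequality and Assumption V.1 give $\int\rho^\gamma<\infty$. By Theorem V.1 with $\beta=n^{-2}$, the Borel–Cantelli lemma and (T5), it suffices to show that $n^{-\alpha}\mathbb ED(Z_{n\rho})$ tends to the right side of (6).

*Step 1) Reduction.* Let $\mu$ have mass $M$ and be supported in $\{\|\xi\|\le R\}$. Conditioning on the number of points and using Theorem V.1 gives
$$\mathbb E\sup_{g\in\mathcal G}|Z_\mu(g)|\le CR\big(M^\alpha+\min\{M,\sqrt M\}\big)\le CRM^\alpha.\tag{12}$$
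The same bound holds if constants of size at most $CR$ are added to the functions $g$.

Apply (12) to the outer shells $S_i$, and then to the error of an $L^1$ approximation inside a fixed ball. By (T5), we can replace $\rho$ by a nonnegative continuous function of compact support, with an arbitrarily small change in $n^{-\alpha}\mathbb ED(Z_{n\rho})$, uniformly in $n$. The change in $\int\rho^\gamma$ is also arbitrarily small. Assume from now on that $\rho$ is such a function.

*Step 2) The constant.* Let $U:=(-\frac12,\frac12)^m$. Let $\mathcal U$ be the set of functions $u$, compactly supported in $U$, for which $q+u$ is convex. Convexity along coordinate lines shows that they are $C$-Lipschitz. Write $Z_t$ for the centered process of constant intensity $t$ on $U$, and set
$$a(t):=\mathbb E\sup_{u\in\mathcal U}Z_t(u).$$
The function $a$ is nondecreasing by (T5), and $a(t)\le Ct^\alpha$ by (12). It is positive, because $\mathcal U$ contains a small bump and its negative.

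Rescaled perturbations in $k^m$ disjoint subcubes can be added, since convexity is a local property. Thus $a(k^mt)\ge k^{m-2}a(t)$ for integers $k\ge1$. With monotonicity, this gives
$$\kappa_m:=\lim_{t\to\infty}t^{-\alpha}a(t)=\sup_{t>0}t^{-\alpha}a(t)\in(0,\infty).$$

For a positive definite matrix $H$, call $W=\xi_0+rH^{-1/2}U$ an *$H$-box*. The substitution $\xi=\xi_0+rH^{-1/2}z$ turns $\frac12(\xi-\xi_0)^\top H(\xi-\xi_0)$ into $r^2q(z)$, and intensity $t$ into $t\operatorname{vol}W$. Note that
$$r^2(t\operatorname{vol}W)^\alpha=t^\alpha(\det H)^{1/m}\operatorname{vol}W.\tag{13}$$

Let $\Phi(g):=\int\rho^\alpha(\det\nabla^2g)^{1/m}$. Steps 3–5 show that the required limit is $\kappa_m\sup_{\mathcal G}\Phi$. We use Vitali's covering theorem in the form that allows the shape of the sets to depend on their center.

*Step 3) Lower bound.* Fix a smooth $g_0\in\mathcal G$ and $\eta\in(0,1/2)$. Let $O$ be the open set of nonzero points where $\rho>0$ and $\nabla^2g_0\succ0$.

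For $\xi_0\in O$, put $H:=(1-2\eta)\nabla^2g_0(\xi_0)$. On all sufficiently small $H$-boxes $W\subset O$ centered at $\xi_0$, we have $(1-\eta)\nabla^2g_0\succeq H$. On such boxes, the rescaled perturbations $r^2u(z)$, $u\in\mathcal U$, are also $\eta$-Lipschitz. By continuity and Vitali's theorem, finitely many disjoint boxes of this kind satisfy
$$\sum_W(\inf_W\rho)^\alpha(\det H)^{1/m}\operatorname{vol}W\ge(1-2\eta)\Phi(g_0)-\eta.$$

Adding one perturbation per box to $(1-\eta)g_0$ produces a member of $\mathcal G$. Optimize in each box separately, and note that $\mathbb EZ_{n\rho}(g_0)=0$. By (T5) and (13), after letting $\eta\to0$,
$$\liminf_n n^{-\alpha}\mathbb ED(Z_{n\rho})\ge\kappa_m\Phi(g_0).$$

This extends to all $g_0\in\mathcal G$ by mollification and Fatou's lemma. Indeed, the Hessians of the mollified functions dominate the mollifications of $\nabla^2g_0$, and the latter converge almost everywhere.

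*Step 4) Functions close to a quadratic.* We claim that for each $\eta>0$ there is $\delta>0$ such that
$$\mathbb E\sup_hZ_t(h)\le(\kappa_m+\eta)t^\alpha\quad\text{for all }t>0,\tag{14}$$
where $h$ ranges over convex functions on $2U$ with $|h-q|\le\delta$.

Fix $\theta\in(0,1)$. Choose a smooth $\chi$ that equals $1$ on $(1-\theta)U$ and $-1$ outside a compact subset of $U$. Take $\delta\le1$ so small that $\theta q+\delta\chi$ is convex. On $U$, define
$$\tilde h:=\max\{h+\theta q+\delta\chi,\ (1+\theta)q\}.$$
This function is convex. It equals $(1+\theta)q$ near $\partial U$, and it equals $h+\theta q+\delta$ on $(1-\theta)U$. Hence $u:=\tilde h/(1+\theta)-q$ belongs to $\mathcal U$, and on $U$,
$$h=(1+\theta)u+(q-\delta)+(h+\theta q+\delta-\tilde h)\mathbf 1_{U\setminus(1-\theta)U}.$$

The middle term is fixed, so it contributes zero expectation. The last term is a difference of bounded $C$-Lipschitz convex functions, restricted to a set of volume at most $m\theta$. By (12), the left side of (14) is at most $(1+\theta)a(t)+C(\theta t)^\alpha$. A small $\theta$ proves the claim.

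*Step 5) Upper bound.* Fix $g_0\in\mathcal G$, $\eta>0$, and an open ball $B_0$ containing the support of $\rho$. Let $\Phi_\eta:=\rho^\alpha\det(\nabla^2g_0+\eta I)^{1/m}$, an integrable function. Almost every $\xi_0\in B_0$ is a Lebesgue point of $\Phi_\eta$ at which $g_0$ has a second-order expansion. Put $H:=\nabla^2g_0(\xi_0)+\eta I$. All sufficiently small $H$-boxes $W\subset B_0$ centered at $\xi_0$ have two properties:

- after subtracting an affine function and rescaling, $g_0+\eta q$ is within $\delta/2$ of $q$ on $2U$;
- $(\sup_W\rho)^\alpha(\det H)^{1/m}\operatorname{vol}W\le\int_W(\Phi_\eta+\eta)$.

Choose finitely many disjoint such boxes that miss $\rho$-mass at most $\eta$. For all $g$ in some neighborhood $\mathcal V$ of $g_0$ in $\mathcal G$, the first property holds in each box with $\delta$ in place of $\delta/2$ and with the same affine functions.

The affine functions and $\eta q$ are fixed, and contribute zero expectation. Apply (T5), (13) and (14) in the boxes, and (12) outside them. This gives
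$$n^{-\alpha}\mathbb E\sup_{g\in\mathcal V}Z_{n\rho}(g)\le(\kappa_m+\eta)\int_{B_0}(\Phi_\eta+\eta)+C_{B_0}\eta^\alpha.$$
By dominated convergence, the right side tends to $\kappa_m\Phi(g_0)$ as $\eta\to0$.

Given $\eta'>0$, compactness now lets us cover $\mathcal G$ by finitely many neighborhoods, on each of which the bound is at most $\kappa_m\sup_{\mathcal G}\Phi+\eta'$. By (T5), each of the corresponding suprema has standard deviation $O(\sqrt n)=o(n^\alpha)$. Hence
$$\limsup_nn^{-\alpha}\mathbb ED(Z_{n\rho})\le\kappa_m\sup_{\mathcal G}\Phi.$$

*Step 6) The variational problem.* Since $\alpha m/(m-1)=\gamma$, Hölder's inequality and (T4) give
$$\Phi(g)\le(\operatorname{vol}B_*)^{1/m}\Big(\int\rho^\gamma\Big)^{(m-1)/m}.$$
Since $\alpha+\gamma/m=\gamma$, equality holds for the potential in (T4) of the density $\rho^\gamma/\int\rho^\gamma$. ∎

### Corollary V.1

We have $|D(\hat{\mathbb P}^k-\hat{\mathbb P}^n)-\epsilon_k^\star|\le\bar\epsilon_n$. By Theorem V.1, almost surely $\bar\epsilon_n=O(n^{-2/m})=o(k^{-2/m})$. The limit in (6) is positive, so $\hat\epsilon_n/\epsilon_n^\star\to1$. Now apply Lemma V.1. ∎

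### Theorem VI.1

*Step 1) A prior.* Let $j_*:=\lfloor m^{-1}\log_2n\rfloor$. Let $\mathcal L$ be $\{0\}$ if $m\le3$, $\{0,\dots,j_*\}$ if $m=4$, and $\{j_*\}$ if $m\ge5$. Let $\mathcal D_j$ be the dyadic subcubes of $[0,1]^m$ of side $2^{-j}$. For $I\in\mathcal D_j$, let $\phi_I$ be the copy of the function in (T6) supported in $I$.

With $a_j:=2^{jm/2}/(20\sqrt n)$ and independent uniform signs $s=(s_I)$, let $\mathbb P_s$ have density
$$1+\sum_{j\in\mathcal L}a_j\sum_{I\in\mathcal D_j}s_I\phi_I\ \in\ [1/2,3/2].$$
Draw $s$, then the data from $\mathbb P_s$, and then $s'$ from the posterior, conditionally independently of $s$. The pair formed by $s'$ and the data has the same law as the pair formed by $s$ and the data.

Flipping one sign changes the law of one sample by at most $8/(400n)$ in $\chi^2$-divergence. By Pinsker's inequality, it changes the law of the data by at most $1/10$ in total variation. So the posterior mean $b_I$ of $s_I$ satisfies $\mathbb E|b_I|\le1/10$, and
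$$\mathbf P(s_I\ne s_I')=(1-\mathbb Eb_I^2)/2\ge0.45.$$

*Step 2) A cost.* Let $\lambda:=|\mathcal L|^{-1/2}$ and
$$M_j:=\lambda\sum_{i\in\mathcal L,\ i\le j}4^{-i}\sum_{I\in\mathcal D_i}s_I\nabla^2\phi_I.$$
Call $I\in\mathcal D_j$ *good* if it contains a point where $M_i$ has Frobenius norm at most $C_0$ for all $i\le j$. At a fixed point, $(M_j)$ is a martingale with total variance at most $C$. By Kolmogorov's inequality, a large constant $C_0$ makes each cube good with probability at least $0.95$.

Set
$$u_s:=\lambda\sum_{j\in\mathcal L}4^{-j}\sum_{I\in\mathcal D_j\text{ good}}s_I\phi_I.$$
Ancestors of good cubes are good. So at each point, $\nabla^2u_s$ is zero or equals $M_j$, where $j$ is the last level in $\mathcal L$ whose cube at that point is good. Since $M_j$ is $C2^j$-Lipschitz, we get $|\nabla^2u_s|\le C$. For suitable constants, $c_1(C_1q+u_s)$ therefore agrees on $[0,1]^m$ with some $g_s\in\mathcal G$.

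By orthogonality, $(\mathbb P_s-\mathbb P_{s'})(g_s)=\Lambda Y$, where
$$\Lambda:=2c_1\|\phi\|_{L^2}^2\,\lambda\sum_{j\in\mathcal L}4^{-j}a_j\ge cr_n$$
and $Y\in[0,1]$ is a weighted average of the indicators of the events $\{I\text{ is good},\ s_I\ne s_I'\}$. Thus $\mathbb EY\ge0.4$, and $\mathbf P(Y\ge0.05)\ge0.35$.

*Step 3) Conclusion.* Universality under $\mathbb P_{s'}$ covers all concave functions, including $-g_s$, and it fails with probability at most $0.1$. With probability at least $1/4$, therefore,
$$J_n(-g_s)\ge\mathbb P_{s'}(-g_s)\ge\mathbb P_s(-g_s)+0.05\Lambda.$$
Conditioning on a suitable value of $s$ proves the first assertion.

For the second, observe that
$$\mathbb ED(\hat{\mathbb P}^n-\mathbb P_{s'})\ge\mathbb E(\hat{\mathbb P}^n-\mathbb P_{s'})(g_s)=\Lambda\,\mathbb EY\ge cr_n.$$
So, for each sample size $n'$, some $\mathbb P_s$ has $\mathbb E\epsilon_{n'}^\star\ge cr_{n'}$. Translate and dilate it to a distribution $\mathbb P''$ on the given cube; this multiplies $\epsilon_{n'}^\star$ by the side length. For $n':=\lfloor c_{\mathbb P}n\rfloor$ with $c_{\mathbb P}$ small, we have $n'\mathbb P''\le n\mathbb P$. Then (T5) gives, under $\mathbb P$,
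$$\mathbb E\epsilon_n^\star\ge c_{\mathbb P}r_n-C_{\mathbb P}n^{-1/2}.$$
When $m=4$, we have $n^{-1/2}=o(r_n)$, and the concentration in Theorem V.1 completes the proof. ∎

### Theorem VII.1

Validity at all times follows from Theorems IV.1 and V.1 and from $\sum_n\beta_n=\beta/2$. Since $J_n(x_n)\le J_n(x^\star)+\epsilon_2$, it remains to bound $J_n(\varphi)$ for $\varphi:=f(x^\star,\cdot)$.

In case 1,
$$\tilde J_n(\varphi)\le\hat{\mathbb P}^n(\varphi)+\frac Ln\sum_k\|y_k\|+2LRw.$$
By Hoeffding's inequality, $\hat{\mathbb P}^n(\varphi)\le J^\star+CLR\min\{1,\sqrt{v_n}\}$, except with probability $\beta_n$. Replacing $\beta$ by $\beta_n$ changes $v_n$ only by a constant factor, and the claim follows.

In case 2, on the event $\bar\epsilon_n\le\epsilon_n(\beta_n)$,
$$J_n^{\rm W}(\varphi)\le\hat{\mathbb P}^n(\varphi)+L\epsilon_n(\beta_n)\le J^\star+2L\epsilon_n(\beta_n).\qquad∎$$
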